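# Fail-Safe Consensus of Scalar Agents in Private Moving Corridors: A Sharp Asymmetric Acceleration Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar agents with asymmetric velocity and acceleration limits must reach agreement over a connected undirected graph, while each stays in a moving corridor that only it observes. The walls are bounded, are strictly slower than every agent, have accelerations in $[-\alpha,\beta]$, and are not known in advance. We call a protocol *fail-safe* if every agent stays in its corridor even when the corridors cease to overlap or its information about its neighbors is wrong. We determine how much acceleration fail-safe consensus requires, uniformly in the width of the overlap. If every agent can decelerate at more than $2\alpha+\beta$ and accelerate at more than $\alpha+2\beta$, then an explicit memoryless feedback without messages is fail-safe from all initial states that satisfy local stopping-distance and speed margins. With exact measurements and a gain tending to infinity, it achieves asymptotic consensus whenever the corridors overlap by a given positive width. If one agent falls below either value, then for narrow overlaps no deterministic causal fail-safe protocol achieves consensus, even a centralized one. In the symmetric case, the threshold is three times the acceleration of the walls.

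## I. Introduction

Consensus protocols let a network agree using local measurements [1]. Physical agents must do so with limited actuators, often stronger in one direction than in the other, and within operating ranges that change with time. These ranges are usually private: an agent senses its own limits, but not those of the others.

Sinha and Kumar [2] formulated safe consensus in this setting, with asymmetric input bounds and one moving interval per agent. Their solution assumes that all agents know a common core of the intervals and a reference trajectory inside it. It also requires the agents to start in that core and to satisfy a smallness condition. This leaves open whether agents that know only their own intervals can agree by relative feedback, and how strong their actuators must be.

Other work covers parts of this question. Fixed private sets are treated by projection in [3] and, with velocity constraints, in [4]. Barrier and reference-governor designs handle higher-order agents under feasibility conditions [5], [6]. The closest result for private moving constraints is that of Sun and Ren [7]. It gives asymptotic consensus from relative measurements for single integrators, without prescribed input limits and with the constraints relaxed by a vanishing tolerance. For a single second-order system, compatibility of several barriers under input limits is studied in [8], [9], and for two moving bounds in [10]. These works give sufficient conditions. To our knowledge, none determines the acceleration that a network needs.

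We determine it for protocols in which the safety of an agent does not depend on the rest of the network. This is the guarantee that an onboard safety filter is meant to provide. An isolated agent needs only the acceleration range $[-\alpha,\beta]$ of its walls, since it can follow their midpoint. An agent that must also agree with others needs a range three times as long. For scalar agents on a fixed connected undirected graph, with bounded walls that are strictly slower than the agents, the contributions are the following.

- If every acceleration range contains $[-(2\alpha+\beta),\,\alpha+2\beta]$ in its interior, a memoryless law achieves fail-safe consensus (Theorem 1). It uses no common core, reference, preview or messages. Each initial state is restricted only by that agent's own walls and limits.
- If one range fails to contain this interval, then for narrow overlaps every deterministic causal fail-safe protocol has a persistent disagreement in some scenario (Theorem 2).
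- The disagreement is bounded in terms of the gain, the measurement errors and the loss of overlap. Exact convergence uses a growing gain. For narrow overlaps, no memoryless time-invariant Lipschitz law achieves it (Proposition 2).
- For walls of the above kind, the law solves Problem 2 of [2] in the controller class of that paper (Corollary 1). It also tracks an admissible trajectory known to a single agent (Corollary 2).

Several ingredients are standard: stopping-distance barriers [11], saturated Laplacian feedback [12], a shrinking boundary layer in the spirit of funnel coupling [13], Glaeser's inequality [14], and path decomposition of flows [15]. The new step is the convergence mechanism. An agent that lags its neighbors must be pressed against one of its own barriers. Above the threshold, two agents whose barriers oppose each other must be pushed toward each other. Safety interventions therefore cannot sustain disagreement.

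## II. Problem Formulation

Write $r_+=\max\{r,0\}$, and let $\operatorname{sat}_I$ be the projection onto a closed interval $I$. For $\mathbf x\in\mathbb R^N$, let $\operatorname{osc}(\mathbf x)=\max_ix_i-\min_ix_i$. Inequalities between derivatives hold almost everywhere. We use Landau's inequality: if $|e|\le c$ and $|\ddot e|\le K$ on $[t,\infty)$, then $|\dot e(t)|\le2\sqrt{cK}$.

The graph has $N\ge2$ nodes, weights $a_{ij}\ge0$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L$. Put $d_\Sigma=\sum_id_i$.

**Assumption 1.** The graph is undirected and connected.

Let $\lambda_2>0$ be the second smallest eigenvalue of $L$. The agents obey

$$
\dot x_i=u_i,\qquad \dot u_i=w_i,\qquad u_i\in\mathcal U_i=(\underline u_i,\overline u_i),\qquad w_i\in[-b_i^-,b_i^+],\tag{1}
$$

where $\underline u_i<0<\overline u_i$ and $b_i^\pm>0$. Put $U=\max_i\max\{-\underline u_i,\overline u_i\}$.

**Remark 1.** The actuator of [2] is $\dot u_i=p_{1,i}\sigma_i(u_i)v_i-p_{2,i}u_i$, where $p_{1,i},p_{2,i}>0$ and $\sigma_i$ is positive and $C^1$ on $\mathcal U_i$. It takes the form (1) under the command

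$$
v_i=\frac{w_i+p_{2,i}u_i}{p_{1,i}\sigma_i(u_i)}.\tag{2}
$$

The numbers $b_i^\pm$ then limit the rate of the realized input.

Fix $R,\alpha,\beta,\delta>0$ and $\underline\nu<0<\overline\nu$, and put $\gamma=\alpha+\beta$. A *wall* is a function $f$ on $[0,\infty)$ with Lipschitz derivative such that

$$
|f|\le R,\qquad \underline\nu\le\dot f\le\overline\nu,\qquad-\alpha\le\ddot f\le\beta .
$$

**Assumption 2.** $[\underline\nu,\overline\nu]\subset\mathcal U_i$ for every $i$.

**Definition 1.** A *scenario* assigns to each agent two walls $\ell_i,h_i$ with $h_i-\ell_i\ge\delta$. It is *overlapping* if, in addition, $\min_jh_j-\max_i\ell_i\ge\delta$ at all times.

**Definition 2.** A *protocol* is a deterministic causal rule for choosing the inputs. Fix the initial states of the agents and the initial positions and velocities of the walls. A protocol is *fail-safe* from these data if the limits in (1) and

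$$
\ell_i(t)<x_i(t)<h_i(t),\qquad t\ge0,\quad i=1,\dots,N,
$$

hold in every scenario with these data, overlapping or not, and for all errors in the agents' measurements of one another.

A general protocol may be centralized and may have memory. We call it *local and memoryless* if $w_i(t)$ depends only on $t$ and the current values of $x_i,u_i,\ell_i,\dot\ell_i,h_i,\dot h_i$ and of the measured differences $x_j-x_i$, $u_j-u_i$ to its neighbors. Each agent measures its own state and walls exactly.

**Problem 1.** Find the limits $b_i^\pm$ for which, however small $\delta$ is, some fail-safe protocol achieves $\operatorname{osc}(\mathbf x(t))\to0$ in every overlapping scenario with exact measurements.

The reflection $x\mapsto-x$ exchanges lower and upper walls, $\alpha$ and $\beta$, and $b_i^-$ and $b_i^+$. Every one-sided statement below therefore has a mirror image, which we use without separate proof.

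## III. Main Results

Suppose that

$$
b_i^->2\alpha+\beta,\qquad b_i^+>\alpha+2\beta,\qquad i=1,\dots,N.\tag{3}
$$

Fix any $m$ and $\rho>0$ such that, for all $i$,

$$
\gamma\le m<\min\{b_i^--\alpha,\ b_i^+-\beta\},\qquad[\underline\nu,\overline\nu]\subset[\underline u_i+\rho,\ \overline u_i-\rho].
$$

Choose $\varepsilon,\mu>0$ so small that, for all $i$,

$$
\begin{gathered}
m+\alpha+2\varepsilon U\le b_i^-,\qquad m+\beta+2\varepsilon U\le b_i^+,\\
8\varepsilon U\le m,\qquad\mu+2\varepsilon R<\rho,\qquad\mu^2+8U\mu<m\delta .
\end{gathered}\tag{4}
$$

Define the constants

$$
\begin{gathered}
Q^-=m+\alpha+\varepsilon U,\qquad Q^+=m+\beta+\varepsilon U,\qquad Q=\max\{Q^-,Q^+\},\\
\eta=\frac{\mu^2}{4m},\qquad T=\frac{2U}m,\qquad\mathcal Z=[\underline Z,\overline Z]=[\underline\nu-\mu-\varepsilon R,\ \overline\nu+\mu+\varepsilon R].
\end{gathered}
$$

They are shared by the agents and do not depend on the graph.

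The controller has two layers. The coordination layer uses $z_i=u_i+\varepsilon x_i$ and the relative measurement

$$
y_i=\frac{(L\mathbf z)_i}{d_i}=\frac1{d_i}\sum_ja_{ij}\big[(u_i-u_j)+\varepsilon(x_i-x_j)\big].
$$

Thus $z_i-y_i$ is the weighted average of the neighbors' values $z_j$. Let $n_i(t)$ be a measurable, locally bounded error in this average. Let $k(t)>0$ be a continuous nondecreasing gain, and set

$$
\hat z_i=\operatorname{sat}_{\mathcal Z}(z_i-y_i+n_i),\qquad g_i=\operatorname{sat}_{[-Q^-,Q^+]}\big(k(t)(\hat z_i-z_i)\big).\tag{5}
$$

The safety layer uses the signed stopping distance $\phi(r)=r|r|/(2m)$:

$$
\begin{gathered}
s_i^-=x_i-\ell_i+\phi(u_i-\dot\ell_i),\qquad s_i^+=h_i-x_i+\phi(\dot h_i-u_i),\\
\theta_i^\pm=\operatorname{sat}_{[0,1]}(2-s_i^\pm/\eta).
\end{gathered}\tag{6}
$$

The input is

$$
w_i=q_i-\varepsilon u_i,\qquad q_i=(1-\theta_i^--\theta_i^+)\,g_i+\theta_i^-Q^+-\theta_i^+Q^-.\tag{7}
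$$

This law is local, memoryless and locally Lipschitz in the states, and it gives $\dot z_i=q_i$. We consider initial states satisfying

$$
\ell_i(0)<x_i(0)<h_i(0),\qquad s_i^\pm(0)>0,\qquad\underline u_i+\rho\le u_i(0)\le\overline u_i-\rho .\tag{8}
$$

No condition relates different agents.

Say that agent $i$ is in *lower contact* if $s_i^-\le2\eta$, and in *upper contact* if $s_i^+\le2\eta$. Since $\phi(\mu)=2\eta$,

$$
x_i\ge\ell_i\ \text{ and }\ s_i^-\le2\eta\quad\Longrightarrow\quad u_i\le\dot\ell_i+\mu .\tag{9}
$$

Moreover, $\dot s_i^-=(u_i-\dot\ell_i)+|u_i-\dot\ell_i|\,(w_i-\ddot\ell_i)/m$. Hence, while $|u_i|\le U$,

$$
\begin{aligned}
q_i=Q^+&\ \Longrightarrow\ w_i\ge m+\beta\ \text{ and }\ \dot s_i^-\ge0,\\
q_i=-Q^-&\ \Longrightarrow\ w_i\le-m-\alpha\ \text{ and }\ \dot s_i^-\le0.
\end{aligned}\tag{10}
$$

The first lemma locates two agents whose barriers oppose each other. It is the only place where $m\ge\gamma$ is used.

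**Lemma 1.** *Let $i,j$ be agents, possibly equal, and let $D\ge0$ satisfy $h_j-\ell_i\ge\delta-D$ on $[t,t+T]$. Suppose that, at time $t$, $x_i\ge\ell_i$, $x_j\le h_j$ and $|u_i|,|u_j|\le U$. If $i$ is in lower contact, $j$ is in upper contact and $z_i\ge z_j$, then $x_i-x_j<2D$.*

*Proof.* Put $G=h_j-\ell_i$ and $\omega=-\dot G(t)$. Since $\ddot G\le\gamma\le m$,

$$
\delta-D\le G(t+s)\le G(t)-\omega s+\tfrac12ms^2,\qquad0\le s\le T.
$$

Taking $s=\omega_+/m\le T$ gives a one-sided form of Glaeser's inequality,

$$
G(t)\ge\delta-D+\frac{\omega_+^2}{2m}.\tag{11}
$$

Suppose, for a contradiction, that $e=x_i-x_j\ge2D$. Put $r=\dot\ell_i-u_i$, $r'=u_j-\dot h_j$ and $P=r_++r'_+\le4U$. By (9) and its mirror image, $r,r'\ge-\mu$. Also, $z_i\ge z_j$ means $u_j-u_i\le\varepsilon e$. Therefore

$$
P\le r+r'+2\mu=\omega+u_j-u_i+2\mu\le\omega+\varepsilon e+2\mu .
$$

Since $e\ge0$, it follows that

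$$
P^2-\omega_+^2\le2P(P-\omega_+)\le8U(\varepsilon e+2\mu).
$$

The two contact conditions give

$$
(x_i-\ell_i)+(h_j-x_j)\le4\eta+\phi(r)+\phi(r')\le\frac{\mu^2}m+\frac{P^2}{2m}.
$$

The left side equals $e+G(t)$. By (11) and (4),

$$
e\le D-\delta+\frac{\mu^2+8U\mu}m+\frac{4\varepsilon U}m\,e<D+\frac e2 .
$$

Thus $e<2D$, a contradiction. ∎

**Proposition 1.** *Suppose Assumptions 1–2 and (3) hold. For every scenario, all errors $n_i$ and every initial state satisfying (8), the closed loop has a unique solution on $[0,\infty)$. Each $x_i$ stays in its corridor at a distance from the walls that is bounded away from zero. Each $u_i$ stays in a compact subset of $\mathcal U_i$, and*

$$
q_i\in[-Q^-,Q^+],\qquad w_i\in[-b_i^-,b_i^+].
$$

*Proof.* The right-hand side is measurable in time and locally Lipschitz in the state, uniformly on bounded time intervals. Consider the unique maximal solution in the domain where $\ell_i<x_i<h_i$ and $u_i\in\mathcal U_i$ for all $i$.

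Lemma 1 with $j=i$ and $D=0$ shows that an agent is never in both contacts. Hence $\theta_i^-\theta_i^+=0$, and $q_i$ is a convex combination of points of $[-Q^-,Q^+]$. The bound on $w_i$ follows from (4).

If $s_i^-\le\eta$, then $q_i=Q^+$, so $\dot s_i^-\ge0$ by (10). Thus $s_i^-\ge c_i:=\min\{\eta,s_i^-(0)\}>0$ throughout. Whenever $x_i-\ell_i<c_i$, this forces $u_i>\dot\ell_i$. Consequently

$$
x_i-\ell_i\ge\min\{c_i,\ x_i(0)-\ell_i(0)\}>0 .
$$

By (9), lower contact implies $z_i\le\overline Z$. If $z_i>\overline Z$, we therefore have $\theta_i^-=0$, and also $g_i\le0$ because $\hat z_i\le\overline Z$. Hence

$$
z_i>\overline Z\quad\Longrightarrow\quad\theta_i^-=0\ \text{ and }\ \dot z_i\le0 .\tag{12}
$$

So $z_i\le\max\{z_i(0),\overline Z\}$, which gives

$$
u_i\le\max\{u_i(0),\overline\nu+\mu\}+2\varepsilon R\le\overline u_i-\rho+\mu+2\varepsilon R<\overline u_i .
$$

These bounds and their mirror images keep the solution bounded and away from the boundary of the domain. It is therefore complete. ∎

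The bounds for agent $i$ use nothing about its neighbors beyond $\hat z_i\in\mathcal Z$. They remain valid if the neighbors behave arbitrarily.

The next lemma shows that, after a fixed time, only its own barrier can prevent an agent from following its neighbors. For $t\ge2T$, define

$$
\Delta(t)=\frac{2Q}{k(t-2T)}+\max_i\sup_{s\in[t-T,t]}|n_i(s)| .
$$

**Lemma 2.** *In the setting of Proposition 1, let $t\ge2T$. If $y_i(t)>\Delta(t)$, then agent $i$ is in lower contact at time $t$. If $y_i(t)<-\Delta(t)$, it is in upper contact.*

*Proof.* No agent can have $q_i=-Q^-$ throughout an interval of length $T$. Otherwise, by (10), its velocity would drop by more than $2U$.

We first show that, for every agent $j$,

$$
\operatorname{dist}(z_j(s),\mathcal Z)\le\frac Q{k(s-T)},\qquad s\ge T.\tag{13}
$$

Suppose $z_j(s)>\overline Z+Q/k(s-T)$. By (12), $z_j$ exceeds this same level at all earlier times. On $[s-T,s]$ we then have $g_j=-Q^-$ and $\theta_j^-=0$, so $q_j=-Q^-$, which is impossible. The mirror argument completes (13).

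Now fix $t\ge2T$. On $[t-T,t]$, the average $z_i-y_i$ is within $Q/k(t-2T)$ of $\mathcal Z$. Since projection is nonexpansive, on this interval

$$
|\hat z_i-(z_i-y_i)|\le\Delta(t)-\frac Q{k(t-2T)} .
$$

Thus $y_i(s)>\Delta(t)$ implies $g_i(s)=-Q^-$ for $s\in[t-T,t]$. Consider the two conditions

$$
y_i(s)>\Delta(t),\qquad s_i^-(s)>2\eta .\tag{14}
$$

Wherever both hold in this interval, $q_i=-Q^-$. Then $\dot s_i^-\le0$ by (10). Since every neighbor has $q_j\ge-Q^-$, we also have

$$
\dot y_i=\frac1{d_i}\sum_ja_{ij}(q_i-q_j)\le0 .
$$

Suppose (14) holds at $s=t$. Going backward in time, neither $y_i$ nor $s_i^-$ can fall below its value at $t$ while (14) holds. By continuity, (14) holds on all of $[t-T,t]$. Then $q_i=-Q^-$ on that interval, which is impossible. This proves the first assertion, and the second is its mirror image. ∎

Define the disagreement energy and the overlap deficit by

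$$
V=\tfrac12\mathbf x^\top L\mathbf x,\qquad D(t)=\max_{s\in[t,t+T]}\Big(\delta-\min_jh_j(s)+\max_i\ell_i(s)\Big)_+ .
$$

The deficit is used only in the analysis. Note that $V\ge\frac{\lambda_2}4\operatorname{osc}(\mathbf x)^2$.

**Theorem 1.** *Suppose Assumptions 1–2 and (3) hold, and let $\delta>0$ be arbitrary. For every initial state satisfying (8), the law (5)–(7) has the following properties.*

1. *It is fail-safe.*
2. *In every scenario, for all errors $n_i$ and all $t\ge2T$,*

$$
\dot V\le-\varepsilon V+\frac{d_\Sigma^2}{\varepsilon\lambda_2}\,\Delta(t)^2+8Ud_\Sigma\,D(t).\tag{15}
$$

3. *If the corridors overlap by at least $\delta$ from some time on, all $n_i(t)\to0$, and $k(t)\to\infty$, then $\operatorname{osc}(\mathbf x(t))\to0$ and $\operatorname{osc}(\mathbf u(t))\to0$. If moreover $n_i\equiv0$ and $k(t)=k(0)e^{\varepsilon t}$, then $\operatorname{osc}(\mathbf x(t))=O(e^{-\varepsilon t/2})$.*

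*Proof.* Part 1 is Proposition 1. For part 2, fix $t\ge2T$. Since $\dot{\mathbf x}=\mathbf z-\varepsilon\mathbf x$ and $L$ is symmetric,

$$
\dot V=-2\varepsilon V+\mathbf x^\top L\mathbf z .\tag{16}
$$

On each edge with $z_i>z_j$, place the flow $a_{ij}(z_i-z_j)$ from $i$ to $j$. This flow is acyclic, and its net outflow at node $i$ is $(L\mathbf z)_i=d_iy_i$.

Decompose the flow into paths [15], as follows. Start at a node with positive net outflow and follow edges with positive flow until reaching a node with negative net outflow. Subtract along this path the largest amount that reverses neither an edge flow nor the sign of an endpoint's net outflow. Each such step exhausts an edge or an endpoint, so repeating it terminates. We obtain numbers $c_{ij}\ge0$ such that

$$
\sum_jc_{ij}=d_i(y_i)_+,\qquad\sum_ic_{ij}=d_j(-y_j)_+,\qquad c_{ij}>0\ \Longrightarrow\ z_i>z_j .
$$

Consequently

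$$
\mathbf x^\top L\mathbf z=\sum_{i,j}c_{ij}(x_i-x_j).
$$

Consider first the pairs with $c_{ij}>0$, $y_i>\Delta$ and $y_j<-\Delta$. By Lemma 2, $i$ is in lower contact and $j$ is in upper contact. As $z_i>z_j$, Lemma 1 gives $x_i-x_j<2D$. Every node satisfies $|z_i|\le U+\varepsilon R\le2U$, and hence $|y_i|\le4U$. These pairs therefore have total weight at most $4Ud_\Sigma$, and they contribute at most $8Ud_\Sigma D$.

Every other pair with $c_{ij}>0$ has an endpoint $l$ with $|y_l|\le\Delta$. The pairs with endpoint $l$ have total weight $d_l|y_l|$. The remaining pairs thus have total weight at most $d_\Sigma\Delta$. By Young's inequality,

$$
\mathbf x^\top L\mathbf z\le8Ud_\Sigma D+d_\Sigma\Delta\operatorname{osc}(\mathbf x)\le8Ud_\Sigma D+\varepsilon V+\frac{d_\Sigma^2\Delta^2}{\varepsilon\lambda_2}.
$$

Together with (16), this proves (15).

In part 3, $D$ vanishes eventually and $\Delta\to0$, so $V\to0$ by comparison. The accelerations are bounded, so Landau's inequality applied to $x_i-x_j$ gives $u_i-u_j\to0$. With the exponential gain and no errors, $\Delta^2=O(e^{-2\varepsilon t})$, and hence $V=O(e^{-\varepsilon t})$. ∎

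**Remark 2.** For a constant gain $k$, with $|n_i|\le\bar n$ and $D\le\bar D$, estimate (15) gives

$$
\limsup_{t\to\infty}\operatorname{osc}(\mathbf x(t))\le\frac{2d_\Sigma}{\varepsilon\lambda_2}\Big(\frac{2Q}k+\bar n\Big)+\Big(\frac{32Ud_\Sigma\bar D}{\varepsilon\lambda_2}\Big)^{1/2}.
$$

The coefficients can be chosen independently of $\delta$. In overlapping scenarios with exact measurements, a time-invariant law thus attains any prescribed positive accuracy within the same actuator limits.

**Corollary 1.** *Consider the agents of Remark 1 under Assumption 1, with no prescribed limit on $w_i$. Suppose that the functions $\ell_i,h_i$ are bounded, that their derivatives are Lipschitz and lie in a compact subset of $\bigcap_j\mathcal U_j$, and that the corridors overlap by a fixed positive width. Let $\mathcal K$ be any compact set of initial states with $\ell_i(0)<x_i(0)<h_i(0)$ and $u_i(0)\in\mathcal U_i$. Then, with exact measurements, suitable parameters and $k(t)\to\infty$, the law (2), (5)–(7) achieves safe consensus from $\mathcal K$ with bounded $x_i,u_i,v_i$.*

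*Proof.* Choose $R,\underline\nu,\overline\nu,\alpha,\beta,\delta$ so that the given functions form an overlapping scenario and Assumption 2 holds. The terms $\phi$ in (6) are at most $2U^2/m$ in absolute value. Hence (8) holds on $\mathcal K$ for large $m$ and small $\rho$. Take $b_i^\pm$ correspondingly large and apply Theorem 1. By Proposition 1, $\sigma_i(u_i)$ stays bounded away from zero, so $v_i$ is bounded. ∎

This solves Problem 2 of [2] for such walls. A prescribed trajectory can also be imposed, and one informed agent is enough.

**Corollary 2.** *In the setting of Theorem 1, let $n_i\equiv0$ and $k(t)\to\infty$. Let $x^\star$ be a wall with $\ell_i+\delta\le x^\star\le h_i-\delta$ for all $i$. If at least one agent treats $(x^\star,\dot x^\star)$ as an additional neighbor, then all constraints hold and $x_i(t)-x^\star(t)\to0$ for every $i$.*

*Proof.* Add a node $0$ with $x_0=\ell_0=h_0=x^\star$, $u_0=\dot x^\star$ and $a_{0i}=a_{i0}$. The enlarged graph is connected. Since $z_0\in\mathcal Z$ and $\dot z_0\in[-Q^-,Q^+]$, the proofs of Proposition 1 and Lemma 2 apply unchanged to the original agents. Node $0$ has $s_0^\pm=0$, so it satisfies the conclusion of Lemma 2 trivially. Lemma 1 applies with $D=0$ to every pair of distinct nodes. Only such pairs occur in the proof of (15), so the energy of the enlarged graph tends to zero. ∎

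We now show that neither constant in (3) can be lowered, even with global information and memory.

**Theorem 2.** *Suppose that $b_i^-<2\alpha+\beta$ or $b_i^+<\alpha+2\beta$ for some agent $i$. Then there is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ there is a periodic overlapping scenario in which every fail-safe protocol, with exact measurements and from any initial states of the agents, satisfies*

$$
\limsup_{t\to\infty}\operatorname{osc}(\mathbf x(t))>\delta_0 .
$$

*Proof.* By reflection, assume $b_i^-<2\alpha+\beta$. Choose $m'\in(0,\gamma)$ with $b_i^--\alpha\le m'$, and fix an agent $j\ne i$.

Put $\kappa=\min\{\alpha/\beta,\beta/\alpha\}$. For $\tau>0$, let $f$ be the $C^1$ function of period $\tau_p=2\tau(1+1/\kappa)$ given by

$$
f(t)=\tfrac12t^2\ \text{ on }[-\tau,\tau],\qquad\ddot f=-\kappa\ \text{ on }(\tau,\tau_p-\tau).
$$

Then $0\le f\le\frac12\tau^2(1+1/\kappa)$ and $|\dot f|\le\tau$. Both $-\alpha f$ and $\beta f$ have accelerations in $[-\alpha,\beta]$. Assign the corridors

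$$
(\ell_j,h_j)=\big(-\alpha f-\tfrac\delta2,\ -\alpha f+\tfrac\delta2\big),\qquad(\ell_i,h_i)=\big(-R,\ \beta f+\tfrac\delta2\big),
$$

and give every other agent $(-R,R)$.

For each time $t_n=n\tau_p-\tau$, $n\ge1$, define also a modified scenario. It differs only in $h_i$, and only after $t_n$. The modified wall $\tilde h_i$ has acceleration $-\alpha$ for a time $\tau'=\gamma\tau/m'$, then acceleration $\beta$ until it stops, and is constant afterwards.

All velocities in this construction are $O(\tau)$, and all displacements are $O(\tau^2)$. Fix $\tau$ so small that the velocities lie in $[\underline\nu,\overline\nu]$ and the moving walls, without their offsets $\pm\delta/2$, lie in $[-R/4,R/4]$. For $\delta\le\delta_0\le R/4$, all these are scenarios. The unmodified one is overlapping because $f\ge0$.

Suppose that a fail-safe protocol has $\limsup\operatorname{osc}(\mathbf x)\le\delta_0$ in the unmodified scenario. Agent $j$ is safe, so $|x_i+\alpha f|\le2\delta_0$ at all late times. Landau's inequality then gives $|u_i+\alpha\dot f|=O(\sqrt{\delta_0})$. Here and below, the implied constants depend only on $\alpha,\beta,b_i^\pm,m',\tau$ and $R$.

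We have $f(t_n)=\tau^2/2$ and $\dot f(t_n)=-\tau$. Fix a large $n$ and pass to the scenario modified at $t_n$. By causality, the state at $t_n$ is unchanged. The clearance $c=\tilde h_i-x_i$ therefore satisfies

$$
c(t_n)=\tfrac12\gamma\tau^2+O(\delta_0),\qquad\dot c(t_n)=-\gamma\tau+O(\sqrt{\delta_0}).
$$

On $[t_n,t_n+\tau']$, every admissible input gives $\ddot c\le-\alpha+b_i^-\le m'$. Hence

$$
c(t_n+\tau')\le\frac{\gamma\tau^2}2\Big(1-\frac\gamma{m'}\Big)+O(\sqrt{\delta_0}).
$$

The first term is negative and independent of $\delta_0$. For small $\delta_0$, agent $i$ leaves its corridor, which contradicts fail-safety. ∎

**Remark 3.** The proof explains the value $2\alpha+\beta=\gamma+\alpha$. Agreement can bring an agent so close to its wall, and so fast, that it needs relative deceleration $\gamma$ to stop. The wall may then accelerate toward it at rate $\alpha$. In the modified scenario, all corridors except that of agent $j$ still overlap. The bound therefore applies even when the only possible fault is that one agent leaves the team.

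The last result shows that the time dependence of $k$ is needed for exact agreement by a memoryless Lipschitz law.

**Proposition 2.** *Fix any limits $b_i^\pm$. For all sufficiently small $\delta$, no local memoryless law that is time invariant and locally Lipschitz satisfies the constraints and achieves consensus in every overlapping scenario.*

*Proof.* Fix a small $c>0$, and put $f_1=2c\sin t$ and $f_2=c\sin4t$. In scenario $l\in\{1,2\}$, give agent 1 the corridor of width $\delta$ centered at $f_l$, and give all others $(-R,R)$. Suppose the law succeeds in both. Relative positions tend to zero, and by Landau's inequality so do relative velocities.

Let $F(x,u)$ be the input of agent 2 when its relative measurements vanish. This function is the same in both scenarios. By the Arzelà–Ascoli theorem, a subsequence of $x_2(\cdot+2\pi n)$ converges locally in $C^1$ to a function $X_l$ on $\mathbb R$ with

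$$
|X_l-f_l|\le\delta/2,\qquad|\dot X_l-\dot f_l|=O(\sqrt\delta).
$$

For small $c$ and $\delta$, the curve $(X_l,\dot X_l)$ lies in a compact subset of $(-R,R)\times\mathcal U_2$. Passing to the limit in the dynamics gives $\ddot X_l=F(X_l,\dot X_l)$.

The phase curves $(f_l,\dot f_l)$ are ellipses with semiaxes $(2c,2c)$ and $(c,4c)$, and they cross transversally. An intersection persists under small uniform perturbations of the curves. For small $\delta$, the phase curves of $X_1$ and $X_2$ therefore meet. By uniqueness of solutions, $X_1$ and $X_2$ are time shifts of each other. This contradicts $\sup X_1\ge2c-\delta/2>c+\delta/2\ge\sup X_2$. ∎

## IV. Illustrative Example

The numbers in this section are computed from the formulas above and are not simulation results. Take the five input intervals used in [2], for which $\bigcap_i\mathcal U_i=(-1.1,1.5)$ and $U=4.75$. Let $R=4$, $[\underline\nu,\overline\nu]=[-0.6,1]$, $\alpha=1$ and $\beta=0.5$. The thresholds are $2.5$ for deceleration and $2$ for acceleration.

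Suppose first that $b_i^-=2.7$, $b_i^+=2.2$ and $\delta=0.5$. The values $m=1.5$, $\rho=0.4$, $\varepsilon=0.02$ and $\mu=0.015$ satisfy (4). Theorem 1 then applies on every connected undirected graph on these agents. A smaller $\delta$ requires only a smaller $\mu$.

Suppose next that one agent has $b_i^-=2$, which is still twice the deceleration of any wall. Take $m'=1$ and $\tau=0.25$ in the proof of Theorem 2. As $\delta\to0$, agreement repeatedly puts this agent at distance $3/64$ from its upper wall, with closing speed $3/8$. If the wall then accelerates toward it, the agent needs distance $9/128$ to stop, which is half as much again as it has.

## V. Conclusions

For scalar agents on a fixed connected undirected graph, with bounded walls strictly slower than the agents, the acceleration range needed for fail-safe consensus uniformly in the overlap width is $[-(2\alpha+\beta),\,\alpha+2\beta]$. If every agent's range contains this interval in its interior, a local memoryless law succeeds. If one range fails to contain it, no deterministic causal protocol does. The case of equality is not decided here. The convergence proof uses the symmetry of the Laplacian and the order of the real line, so directed graphs and general convex sets in higher dimensions remain open.
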